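# The Source Exposure Determines the Optimal Rate in Errors-in-Variables Data Fusion

Claude

*Autonomous unpublished manuscript*

## Abstract

A target study records one noisy measurement of an exposure, and a source study from another population records replicates. Zhao, Liu and Wang (2026) learn the error distribution from replicate differences, and their bound contains twice the spectral decay exponent of the error. For errors and target exposures with Gaussian-type spectral decay, we determine exactly how far this factor 2 can be reduced. The answer depends on the exposure distribution in the source, which is absent from their bound. With two replicates, the optimal factor is 1 for bounded or nonnegative source exposures, one plus the reliability for a normal source exposure, and 2 over classes with heavier than Gaussian tails. Over sub-Gaussian source exposures it is $1+2\mu/\sinh 2\mu$, where $\sinh^2\mu$ is the noise-to-signal ratio. One estimator attains all the resulting minimax exponents, without assuming symmetric errors. When the factor is below 2, every difference-based estimator is polynomially suboptimal for a range of targets. The sub-Gaussian constant comes from a sharp uncertainty inequality for characteristic functions, for which the normal distribution is not extremal.

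## 1 Introduction

### 1.1 Background and Motivation

The Fuse-EIV estimator of Zhao, Liu and Wang (2026) estimates a target mean $E_{\mathcal T}\Psi(X)$ with the help of external duplicates. Its source-side error at bandwidth $\lambda$ is bounded by a multiple of

$$
n_{\mathcal S}^{-1/2}\int_0^{1/\lambda}|\Psi^*(u)|\exp\{2\gamma_U(u)-\gamma_X(u)\}\,du. \tag{1}
$$

Here $\Psi^*$ is the Fourier transform of $\Psi$, and $e^{-\gamma_U}$ and $e^{-\gamma_X}$ are envelopes for the characteristic functions of the error and the target exposure. The factor 2 appears because a difference of duplicates contains two errors. A sample of directly observed errors would give the factor 1.

When $\gamma_U$ and $\gamma_X$ are quadratic, this factor determines the power of $n_{\mathcal S}$ in the rate, and also whether root-$n$ estimation is possible. Differencing removes the unknown source exposure, but it discards the subject means. We ask what the factor becomes when the whole source sample is used optimally.

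### 1.2 Related Literature

Deconvolution with a known error distribution is treated by Fan (1991) and, for linear functionals, by Butucea and Comte (2009). Kim and Sen (2026) give recent polynomial rates for Gaussian-smoothed latent densities. Neumann (1997) and Johannes (2009) allow the error distribution to be learned from a sample of errors. From Neumann (1997) we take the lower-bound device of changing the exposure and error distributions while keeping their convolution fixed.

Work on replicates mostly concerns a single population. Delaigle, Hall and Meister (2008) use differences, and they remark that other methods might do better when the error is much smoother than the exposure. Li and Vuong (1998), Comte and Kappus (2015) and Kurisu and Otsu (2022) use the identity of Kotlarski (1967), which divides by the characteristic function of the exposure. Comte and Kappus improve on the difference-based upper bounds in some ordinary-smooth cases. They do not derive rates when both distributions are supersmooth. Capitao-Miniconi, Gassiat and Lehéricy (2024) replace nonvanishing conditions by tail conditions on the exposure and obtain logarithmic rates for general noise. Our recursion extends the frequency-halving identification argument of Neumann (2007).

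Our uncertainty inequality is related to the theorem of Hardy (1933) and its Hermite-function refinements (Vemuri, 2008; Radchenko and Ramos, 2023). Those results assume decay at all frequencies, whereas we need a lower bound near one prescribed frequency. The proof uses a classical three-lines argument. Polyanskiy, Suresh and Wu (2017) used an argument of that type to find minimax exponents in population recovery.

### 1.3 Our Approach and Contributions

We make three contributions.

First, we show that a class of source exposure distributions affects the minimax exponent through a single index $\Lambda$. If $\gamma_U(u)=v_Uu^2/2$, the optimal replacement for the factor 2 in (1) is $1+\Lambda/v_U$. The lower bound holds even if the source exposure distribution is known.

Second, we construct an estimator that attains this exponent without knowing $\Lambda$. It allows asymmetric errors and zeros in the characteristic function of the source exposure.

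Third, we compute $\Lambda$ from tail conditions alone. The transition occurs at Gaussian tails, and there we find the exact constant.

## 2 Problem Setup and Error Identification

The target sample consists of $n_{\mathcal T}$ copies of $W=X+U$ with $X\sim F$. The source sample consists of $n_{\mathcal S}$ copies of

$$
W^{(l)}=X+U^{(l)},\qquad l=1,\dots,k,\qquad X\sim G,
$$

where $k\ge2$ is fixed. All exposures and errors are independent, and all errors have distribution $Q$. We write $\varphi_F,\varphi_G,\varphi_Q$ for the characteristic functions. For $k=2$ this is one covariate stratum of the model of Zhao, Liu and Wang. Remark 1 restores the covariates.

**Assumption 1 (Spectral envelopes).** For fixed $v_U,v_X>0$ and $L>\max(1,v_U)$, we have $EU=0$, $EU^2\le L$ and, for all real $u$,

$$
|\varphi_Q(u)|\ge L^{-1}e^{-v_Uu^2/2},\qquad |\varphi_F(u)|\le Le^{-v_Xu^2/2}.
$$

**Assumption 2 (Source class).** $G$ belongs to a nonempty class $\mathcal G$ with $\sup_{G\in\mathcal G}E_G|X|^j<\infty$ for every $j$.

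We consider the finite atomic-spectrum targets $\tau_t=E_F\cos(tX)$ and the diffuse-spectrum targets

$$
\tau=E_F\Psi(X)=\frac1{2\pi}\int\Psi^*(u)\varphi_F(u)\,du .
$$

**Assumption 3 (Diffuse target).** $\Psi^*(u)=e^{-v_\Psi u^2/2}\psi(u)$, where $v_\Psi\ge0$, $\psi$ is continuously differentiable and $\psi(-u)=\overline{\psi(u)}$. For some $d\ge0$, we have $|\psi(u)|+|\psi'(u)|\le C(1+|u|)^d$, and $\max_{[t,t+1]}|\psi|\ge t^{-d}$ for all large $t$.

Density values and probabilities of bounded intervals satisfy Assumption 3 with $v_\Psi=0$. The weight $\Psi(x)=\exp\{-(x-x_0)^2/(2v_\Psi)\}$ satisfies it with $v_\Psi>0$.

To identify $Q$, let $V$ be the average of $W^{(2)},\dots,W^{(k)}$, and put

$$
\Phi(t,r)=Ee^{itW^{(1)}+irV}=\varphi_G(t+r)\,\varphi_Q(t)\,\varphi_Q\Big(\frac r{k-1}\Big)^{k-1}.
$$

Choose $t_0>0$ with $t_0^2(L+\sup_{\mathcal G}E_GX^2)\le1$. Then $|\Phi(u,0)|\ge1/2$ and $|\varphi_G(u)|\ge1/2$ for $|u|\le t_0$. Since $\varphi_Q'(0)=0$, differentiation gives Kotlarski's formula

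$$
\varphi_Q(t)=\exp\int_0^t\frac{(\partial_1-\partial_2)\Phi(u,0)}{\Phi(u,0)}\,du,\qquad |t|\le t_0. \tag{2}
$$

For larger $|t|$, take any $r$ with $\varphi_G(t+r)\neq0$ and put $s=(t+r)/k$. Since $\Phi(s,(k-1)s)=\varphi_G(t+r)\varphi_Q(s)^k$,

$$
\varphi_Q(t)=\frac{\Phi(t,r)}{\Phi(s,(k-1)s)}\cdot\frac{\varphi_Q(s)^k}{\varphi_Q(r/(k-1))^{k-1}}. \tag{3}
$$

If $|r|\le|t|-t_0$, both arguments of $\varphi_Q$ on the right have absolute value at most $|t|-t_0/2$. The choice with $|t+r|=t_0$ is always available. Repeated use of (3) therefore reduces every frequency to (2).

## 3 The Frequency-Search Method

Differencing uses $\Phi$ on the line $r=-t$, and Kotlarski's formula uses it along $r=0$. Our estimator selects $r$ from the data. Let $\widehat\Phi$ be the empirical version of $\Phi$, and let $\widehat\varphi_W$ be the empirical characteristic function of the target sample.

**Algorithm 1.**

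1. For $|t|\le t_0$, define $\widehat\varphi_Q(t)$ by (2) with $\widehat\Phi$ in place of $\Phi$.
2. For $|t|>t_0$, take the smallest $r$ that maximizes $\min\{|\widehat\Phi(t,r)|,\,|\widehat\Phi(s,(k-1)s)|\}$ over $|r|\le|t|-t_0$, where $s=(t+r)/k$. Define $\widehat\varphi_Q(t)$ recursively by the empirical version of (3).
3. Let $\widehat\varphi_F(t)$ be the projection of $\widehat\varphi_W(t)/\widehat\varphi_Q(t)$ onto the disc $\{z:|z|\le Le^{-v_Xt^2/2}\}$. Set it to zero if a division by zero has occurred.
4. Report $\widehat\tau=(2\pi)^{-1}\operatorname{Re}\int\Psi^*\widehat\varphi_F$ or $\widehat\tau_t=\operatorname{Re}\widehat\varphi_F(t)$.

The only model constants used are $t_0$, $L$ and $v_X$.

## 4 Theoretical Properties

We first express the minimax risk through an index of $\mathcal G$, and then evaluate the index. Proofs are in Appendices A1–A4.

### 4.1 A Spectral Index for the Source

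Put $\bar v=v_U/(k-1)$ and

$$
M_G(t)=\sup_{r\in\mathbb R}|\varphi_G(t+r)|\,e^{-\bar vr^2/2}.
$$

This quantity measures how much of the spectrum of the source exposure lies near the frequency $t$. Taking $r=-t$ shows that $e^{-\bar vt^2/2}\le M_G(t)\le1$.

**Definition 1 (Source index).** The class $\mathcal G$ has index $\Lambda\in[0,\bar v]$ if

$$
\inf_{G\in\mathcal G}M_G(t)=\exp\{-\Lambda t^2/2+o(t^2)\}\qquad(t\to\infty).
$$

### 4.2 Matching Lower and Upper Bounds

Let $\mathcal R(\tau)=\inf_{\tilde\tau}\sup E|\tilde\tau-\tau|$. The infimum is over all estimators based on both samples, and the supremum is over all $(F,G,Q)$ allowed by Assumptions 1 and 2. Define

$$
a_{\mathcal T}=\frac{v_X+v_\Psi}{v_U+v_X},\qquad a_{\mathcal S}=\frac{v_X+v_\Psi}{v_U+\Lambda},
$$

$$
\rho_{\mathcal T}(t)=\min\{1,\,n_{\mathcal T}^{-1/2}e^{(v_U+v_X)t^2/2}\},\qquad
\rho_{\mathcal S}(t)=\min\{1,\,n_{\mathcal S}^{-1/2}e^{(v_U+\Lambda)t^2/2}\}.
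$$

**Theorem 1 (Minimax exponents).** Suppose that $\mathcal G$ has index $\Lambda$.

(a) Under Assumption 3, for every $\epsilon>0$ there are $c,C>0$ such that, for all $n_{\mathcal T},n_{\mathcal S}\ge1$,

$$
c\sum_{\iota\in\{\mathcal T,\mathcal S\}}n_\iota^{-\min(1,\,a_\iota+\epsilon)/2}
\ \le\ \mathcal R(\tau)\ \le\
C\sum_{\iota\in\{\mathcal T,\mathcal S\}}n_\iota^{-\min(1,\,a_\iota-\epsilon)/2}.
$$

(b) As $t\to\infty$, uniformly in both sample sizes,

$$
\mathcal R(\tau_t)=e^{-v_Xt^2/2+o(t^2)}\{\rho_{\mathcal T}(t)+\rho_{\mathcal S}(t)\}.
$$

Algorithm 1 attains the upper bounds. The lower bounds remain valid if $G$ is revealed and $Q$ is required to be symmetric with $L^{-1}\le e^{v_Uu^2/2}\varphi_Q(u)\le1$.

The exponent $a_{\mathcal T}$ is the usual one for a known error distribution. The exponent $a_{\mathcal S}$ corresponds to replacing the factor 2 in (1) by $1+\Lambda/v_U$.

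**Remark 1 (Covariates).** The lower bounds apply to the conditional model with any covariate $Z$, since that model contains the case where $Z$ is independent of all other variables. The upper bound in (a) extends to a $Z$ with finitely many values, each with source probability bounded away from zero, when the assumptions hold given $Z$. Apply Algorithm 1 within each stratum, report zero for an empty stratum, and average with the empirical target frequencies $\widehat\pi_z$. Estimating these frequencies costs $O(n_{\mathcal T}^{-1/2})$. For $0\le\gamma\le1/2$, the stratum counts satisfy $\widehat\pi_z(n_{\mathcal T,z}\vee1)^{-\gamma}\le n_{\mathcal T}^{-\gamma}$ and $E(n_{\mathcal S,z}\vee1)^{-\gamma}\le Cn_{\mathcal S}^{-\gamma}$, which gives the claim.

### 4.3 Rate Specialization under Source Tail Conditions

Light tails prevent a characteristic function from being very small throughout a long interval. The next theorem gives the exact strength of this restriction. For $\nu>0$, define

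$$
\mu=\operatorname{arsinh}\sqrt{\bar v/\nu},\qquad
\Lambda_\nu=\bar v\,\frac{2\mu}{\sinh2\mu}=\nu\mu\tanh\mu .
$$

For $K\ge1$, let $\mathcal G(\nu,K)$ be the class of distributions with $Ee^{yX}\le Ke^{\nu y^2/2}$ for all real $y$.

**Theorem 2 (A sharp uncertainty inequality).**

(a) If $G\in\mathcal G(\nu,K)$, then for all real $t$ and $0<\epsilon<\mu$,

$$
M_G(t)\ge K^{-\mu/\epsilon}\exp(-e^{2\epsilon}\Lambda_\nu t^2/2).
$$

In particular, $M_G(t)\ge e^{-\Lambda_\nu t^2/2}$ for every $t$ when $K=1$.

(b) For every $\epsilon\in(0,1)$ and all large $t$, there is an even density whose ratio to the $N(0,\nu)$ density lies in $[1-\epsilon,1+\epsilon]$ and whose distribution $G$ satisfies

$$
M_G(t)\le\exp\{-(1-\epsilon)\Lambda_\nu t^2/2\}.
$$

**Theorem 3 (Values of the index).** The following classes, each subject to Assumption 2, have the stated index.

| | Source exposure class | Index $\Lambda$ |
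|---|---|---|
| (i) | Any class of distributions on $[0,\infty)$ | $0$ |
| (ii) | Any class with $\sup E e^{c\lvert X\rvert^p}<\infty$ for some $c>0$, $p>2$ | $0$ |
| (iii) | The single distribution $N(0,\nu)$ | $\nu\bar v/(\nu+\bar v)$ |
| (iv) | $\mathcal G(\nu,K)$, for any $K\ge1$ | $\Lambda_\nu$ |
| (v) | All densities within a factor $1\pm\delta$ of the $N(0,\nu)$ density, for any $\delta\in(0,1)$ | $\Lambda_\nu$ |
| (vi) | All distributions with $Ee^{c\lvert X\rvert^p}\le2$, for any $c>0$, $0<p<2$ | $\bar v$ |

A source in which $X$ is observed supplies pure errors. It corresponds to a point mass $G$, which has index zero. Rows (i) and (ii) therefore show that duplicates of a nonnegative or bounded exposure give the same exponent as validation data.

For $k=2$, row (iii) gives the factor $1+\nu/(\nu+v_U)$, which is one plus the reliability of the source measurement. Row (v) shows that this value is unstable. Allowing an arbitrarily small relative perturbation of the normal density multiplies the index by $\mu\coth\mu>1$.

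### 4.4 Consequences for Difference-Based Estimators

**Corollary 1 (The cost of differencing).** Consider estimators that use the source measurements only through within-subject differences, as Fuse-EIV does. Whatever the class $\mathcal G$, they obey the lower bounds of Theorem 1 with $\Lambda$ replaced by $\bar v$.

Take $k=2$ and $n_{\mathcal T}\asymp n_{\mathcal S}\asymp n$. Theorem 1 gives $\mathcal R(\tau)=n^{-\kappa+o(1)}$, where

$$
\kappa=\frac12\min\Big\{1,\ \frac{v_X+v_\Psi}{v_U+\max(v_X,\Lambda)}\Big\}.
$$

For density values, the known-error exponent is thus attainable exactly when $v_X\ge\Lambda$. Difference-based estimators need $v_X\ge v_U$.

When $v_\Psi>v_U$, the target-side error is of order $n^{-1/2}$, as the rate table of Zhao, Liu and Wang assumes. Root-$n$ estimation is then possible if $v_X+v_\Psi>v_U+\Lambda$ and impossible if $v_X+v_\Psi<v_U+\Lambda$. In the range

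$$
v_U+\Lambda<v_X+v_\Psi<2v_U,
$$

Algorithm 1 has risk $O(n^{-1/2})$, while the worst-case risk of every difference-based estimator is larger by a power of $n$. Table 1 gives an example.

**Table 1.** Optimal exponents $\kappa$ for $k=2$, $v_U=1$ and $v_X=1/4$.

| Source exposure | Factor replacing 2 | Density value | Weight with $v_\Psi=1.3$ |
|---|---|---|---|
| Nonnegative or bounded | $1$ | 0.100 | 0.500 |
| $N(0,1)$ | $1.5$ | 0.083 | 0.500 |
| Sub-Gaussian, $\nu=1$ | $1+\log(1+\sqrt2)/\sqrt2\approx1.623$ | 0.077 | 0.477 |
| Sub-exponential | $2$ | 0.063 | 0.388 |

Difference-based estimators cannot improve on the last row, whatever the source.

## 5 Discussion

The factor 2 in (1) is optimal over source classes with heavier than Gaussian tails. Any sub-Gaussian bound on the source exposure reduces it. Since $\Lambda_\nu$ increases with $\nu$, a more homogeneous source population gives a better exponent for learning the error distribution.

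The results have limits. Nonparametric rates are determined up to factors $n^{o(1)}$, and root-$n$ estimability at $a_\iota=1$ is not decided. The least favorable errors have finite variance but polynomial tails, so stronger tail conditions on the error could change the exponents. The upper bound does not cover continuous covariates. We have not studied the finite-sample behavior of Algorithm 1.

## Appendix

Constants and $o(t^2)$ terms do not depend on the sample sizes or on the particular $(F,G,Q)$.

### A1 Proof of the Upper Bounds in Theorem 1

**Empirical error.** Put

$$
H(t,r)=\frac{(\widehat\Phi-\Phi)(t,r)}{(1+t^2)(1+r^2)},\qquad
N=\sup|H|+\int_{-t_0}^{t_0}\big|(\partial_1-\partial_2)(\widehat\Phi-\Phi)(u,0)\big|\,du .
$$

By independence and the moment assumptions, $E[\{1+(W^{(1)})^2\}(1+V^2)]\le C$. Hence

$$
E|\partial_1^{\,j}\partial_2^{\,j'}(\widehat\Phi-\Phi)(t,r)|\le Cn_{\mathcal S}^{-1/2},\qquad j,j'\in\{0,1\},
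$$

at every point. Since $\sup|H|\le\iint|\partial_1\partial_2H|$, it follows that $EN\le Cn_{\mathcal S}^{-1/2}$.

**Size of the selection criterion.** Let $s=(u+r)/k$. The Cauchy–Schwarz inequality gives $ks^2\le u^2+r^2/(k-1)$, so Assumption 1 implies

$$
\min\{|\Phi(u,r)|,|\Phi(s,(k-1)s)|\}\ge L^{-k}e^{-v_Uu^2/2}\,|\varphi_G(u+r)|e^{-\bar vr^2/2}. \tag{A1}
$$

For $|u|>t_0$, restricting the supremum in $M_G(u)$ to $|r|\le|u|-t_0$ loses at most a factor 2. Indeed, every excluded $r$ gives at most $e^{-\bar v(|u|-t_0)^2/2}$, and the admissible $r$ with $|u+r|=t_0$ gives at least half of that.

For $t\ge0$ define

$$
\sigma(t)=\tfrac12L^{-k}\inf_{|u|\le t}\ \inf_{G\in\mathcal G}e^{-v_Uu^2/2}M_G(u)\in(0,\tfrac12].
$$

For $t_0<|u|\le t$, the maximum of the left side of (A1) over admissible $r$ is at least $\sigma(t)$.

**Propagation of errors.** Put

$$
A(t)=8(1+4t^2)^2(2k)^{2t/t_0}/\sigma(t)=\exp\{(v_U+\Lambda)t^2/2+o(t^2)\}.
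$$

Fix $t\ge0$ and suppose that $NA(t)\le1$. Write $\sigma=\sigma(t)$ and $\delta=(1+4t^2)^2N$, so that $\delta\le\sigma/8$. For frequencies $|u|\le t$, the algorithm evaluates $\widehat\Phi$ only on $[-2t,2t]^2$, where $|\widehat\Phi-\Phi|\le\delta$.

Let $D(u)$ be the smallest $|w|$ with $\widehat\varphi_Q(u)=e^w\varphi_Q(u)$. For $|u|\le\min(t,t_0)$ we have $|\Phi(u,0)|\ge1/2$, $|\widehat\Phi(u,0)|\ge1/4$ and

$$
|(\partial_1-\partial_2)\Phi(u,0)|=|\varphi_G(u)\varphi_Q'(u)|\le\sqrt L .
$$

Thus (2) gives $D(u)\le4N+8t_0\sqrt L\,\delta\le12\delta\le8\delta/\sigma$.

For $t_0<|u|\le t$, the population criterion at the selected $r$ is at least $\sigma-2\delta\ge\sigma/2$. Each of the two ratios $\widehat\Phi/\Phi$ arising from (3) is therefore within $2\delta/\sigma\le1/4$ of one, and its principal logarithm has modulus at most $4\delta/\sigma$.

Let $D_j$ be the supremum of $D(u)$ over $|u|\le\min(t,t_0+jt_0/2)$. By (3),

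$$
D_0\le8\delta/\sigma,\qquad D_j\le8\delta/\sigma+(2k-1)D_{j-1}.
$$

Hence $D_j\le(2k)^j\,8\delta/\sigma$. An integer $j\le2t/t_0$ suffices to reach $t$, so $D(\pm t)\le NA(t)\le1$.

**Risk.** Projection onto a disc containing $\varphi_F(t)$ does not increase the error. On the event $NA(t)\le1$ we therefore have

$$
|\widehat\varphi_F(t)-\varphi_F(t)|\le3Le^{v_Ut^2/2}\,|\widehat\varphi_W(t)-\varphi_F(t)\varphi_Q(t)|+2Le^{-v_Xt^2/2}NA(t).
$$

The left side never exceeds $2Le^{-v_Xt^2/2}$, so the inequality also holds when $NA(t)>1$. The same argument applies at $-t$. Taking expectations gives, for every $\epsilon>0$ and all real $t$,

$$
E|\widehat\varphi_F(t)-\varphi_F(t)|\le C_\epsilon\, e^{\epsilon t^2-v_Xt^2/2}\{\rho_{\mathcal T}(t)+\rho_{\mathcal S}(t)\}. \tag{A2}
$$

This proves the upper bound in (b).

For (a), multiply (A2) by $|\Psi^*(t)|$ and integrate. In the term with $\rho_\iota$, use $\min(1,x)\le x^\gamma$ for any $\gamma\in[0,1]$ with $\gamma<a_\iota$. For small enough $\epsilon$ the integral converges and is $O(n_\iota^{-\gamma/2})$. ∎

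### A2 Proof of the Lower Bounds in Theorem 1

We use Le Cam's two-point bound in the following form. Suppose that two parameter values give the same law to one sample. Suppose that the other sample has size $n$ and single-observation divergence $\chi^2\le1/n$. The total variation distance is then at most $\sqrt{e-1}/2<2/3$. The minimax absolute risk is therefore at least one sixth of the difference between the two values of the functional.

**Construction.** Let $p$ be the density proportional to $\{\sin(x/4)/x\}^4$. It has finite variance, and $\varphi_p$ is nonnegative and supported in $[-1,1]$. Choose $\epsilon_0\in(0,1)$ with $1-\epsilon_0\ge1/L$ and $v_U+\epsilon_0\int x^2p\le L$. Fix a smooth $\beta$ supported in $[-1,1]$ with $0\le\beta\le\beta(0)=\epsilon_0$.

Let $t$ be large. For a diffuse target, let $u_t$ maximize $|\psi|$ on $[t,t+1]$. Choose $|x_t|\le\pi/t$ with $\psi(u_t)e^{iu_tx_t}>0$, and put $\delta_t=t^{-2d-1}$. Assumption 3 gives

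$$
\operatorname{Re}\{\psi(u)e^{iux_t}\}\ge t^{-d}/2\qquad\text{for }|u-u_t|\le\delta_t .
$$

For the atomic target $\tau_t$, take $u_t=t$, $x_t=0$ and $\delta_t=1$, and read $v_\Psi$ as zero below.

For $\eta\in(0,1]$, set

$$
m_0=1-\epsilon_0+\epsilon_0\varphi_p,\qquad
m_1(u)=m_0(u)+\eta\,\beta\{(|u|-u_t)/\delta_t\}.
$$

Both functions are even and take values in $[1-\epsilon_0,1]$.

For $v\in\{v_U,v_X,v_U+v_X\}$, let $f_{v,j}$ be the inverse Fourier transform of $e^{-vu^2/2}m_j(u)$. The function $f_{v,0}$ is a mixture of a normal density and its convolution with $p$, so $f_{v,0}(x)\ge c(1+x^2)^{-2}$. Four integrations by parts give $(1+x^2)^2|f_{v,1}-f_{v,0}|\le\eta e^{-vt^2/2+Ct}$. Consequently,

$$
|f_{v,1}/f_{v,0}-1|\le\eta\,e^{-vt^2/2+Ct}. \tag{A3}
$$

Since $m_1=m_0$ near zero, $f_{v,1}$ is, for large $t$, an even density with the same variance as $f_{v,0}$.

Let $Q_j$ have density $f_{v_U,j}$, and let $F_j$ have density $f_{v_X,j}(\cdot-x_t)$. These distributions satisfy Assumption 1 and the additional restrictions stated in Theorem 1. For either type of target, the values of the functional at $F_1$ and $F_0$ differ by at least

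$$
\eta\exp\{-(v_X+v_\Psi)t^2/2-Ct\}. \tag{A4}
$$

**Target comparison.** Compare $(F_0,Q_0)$ with $(F_1,Q_0)$, using any common $G$. The source laws agree. By (A3) with $v=v_U+v_X$, one target observation has

$$
\chi^2\le\eta^2\exp\{-(v_U+v_X)t^2+Ct\}. \tag{A5}
$$

**Source comparison.** Compare $(F_1,Q_0)$ with $(F_0,Q_1)$, using a common $G\in\mathcal G$. The target laws agree because $\varphi_{F_1}\varphi_{Q_0}=\varphi_{F_0}\varphi_{Q_1}$.

One source observation has density

$$
p_j(w)=\int\prod_{l=1}^kf_{v_U,j}(w_l-x)\,G(dx).
$$

A fixed bounded interval has probability at least $1/2$ under every $G\in\mathcal G$, so $p_0(w)\ge c\prod_l(1+w_l^2)^{-2}$. Plancherel's identity yields

$$
\chi^2(p_1,p_0)\le C\,\Big\|\prod_{l=1}^k(1-\partial_l^2)\,\Delta\Big\|_{L^2(\mathbb R^k)}^2, \tag{A6}
$$

where

$$
\Delta(\xi)=\varphi_G\Big(\sum_l\xi_l\Big)\,e^{-v_U|\xi|^2/2}\,\Big\{\prod_lm_1(\xi_l)-\prod_lm_0(\xi_l)\Big\}.
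$$

The expression in braces vanishes unless some $|\xi_l|$ lies in $[t-1,t+2]$. This expression and its derivatives of order at most two in each variable are bounded by $\eta t^C$. By symmetry, it suffices to integrate over $\xi_1\in[t-1,t+2]$.

Write $\xi'=(\xi_2,\dots,\xi_k)$, $y=\sum_l\xi_l$ and $S=\sup_{[y,y+1]}|\varphi_G|\le1$. Every point of $[y,y+1]$ is within $3+\sqrt{k-1}\,|\xi'|$ of $t$. The definition of $M_G$ therefore gives

$$
S\le M_G(t)\exp\{v_U(3+|\xi'|)^2/2\}.
$$

We also need bounds on the derivatives of $\varphi_G$. Fix $\epsilon\in(0,1)$ and an integer $J\ge2k/\epsilon$. By Assumption 2, the Taylor polynomial of $\varphi_G$ of degree $J-1$ at $y$ is bounded by $S+C_Jh^J$ on $[y,y+h]$, for $0<h\le1$. Equivalence of norms on polynomials of this degree gives

$$
h^j|\varphi_G^{(j)}(y)|\le C_J(S+h^J),\qquad j<J.
$$

Take $h=S^{1/J}$, or let $h\to0$ if $S=0$. This shows that $|\varphi_G^{(j)}(y)|\le C_\epsilon S^{1-\epsilon}$ for $j\le2k$.

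By Leibniz's rule, the function inside the norm in (A6) is bounded on this region by

$$
C_\epsilon\,\eta\,e^{-v_Ut^2/2+Ct}M_G(t)^{1-\epsilon}\cdot(1+|\xi'|)^{2k}\exp\Big[\frac{v_U}2\big\{(1-\epsilon)(3+|\xi'|)^2-|\xi'|^2\big\}\Big].
$$

The factor involving $\xi'$ is square integrable. Hence

$$
\chi^2(p_1,p_0)\le C_\epsilon\,\eta^2e^{-v_Ut^2+Ct}M_G(t)^{2-2\epsilon}.
$$

Choose $G$ so that $M_G(t)$ is at most twice its infimum over $\mathcal G$. Since $\epsilon$ is arbitrary,

$$
\chi^2(p_1,p_0)\le\eta^2\exp\{-(v_U+\Lambda)t^2+o(t^2)\}. \tag{A7}
$$

**Conclusion.** In (A5) and (A7), take the largest $\eta\le1$ for which the right side is at most $1/n_\iota$. The two-point bound and (A4) show that, for all $t$ beyond a fixed threshold, the minimax risk is at least

$$
\exp\{-(v_X+v_\Psi)t^2/2-o(t^2)\}\,\rho_\iota(t),\qquad\iota\in\{\mathcal T,\mathcal S\}.
$$

This proves (b).

For (a), a fixed $t$ gives the lower bound $cn_\iota^{-1/2}$ for every $n_\iota$. For large $n_\iota$, choose $t^2=\log n_{\mathcal T}/(v_U+v_X)$ or $t^2=\log n_{\mathcal S}/(v_U+\Lambda)$, respectively. This gives $n_\iota^{-a_\iota/2-o(1)}$.

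Each comparison uses a single $G$, so revealing $G$ does not affect these bounds. ∎

### A3 Proof of Theorem 2

**Part (a).** Since $M_G$ is even and $M_G(0)=1$, we may assume $t>0$. The function $\varphi_G$ is entire and satisfies $|\varphi_G(x+iy)|\le Ke^{\nu y^2/2}$. Put

$$
M=M_G(t),\qquad b=\frac t{\cosh(\mu-\epsilon)},\qquad P=\frac{\bar vb^2}4=\frac{\nu b^2\sinh^2\mu}4 .
$$

The function

$$
f(\alpha,\theta)=\log\big|\varphi_G\{t-b\cosh(\alpha+i\theta)\}\big|
$$

is subharmonic and $2\pi$-periodic in $\theta$. At $\alpha=0$, the argument of $\varphi_G$ is the real number $t-b\cos\theta$. At $\alpha=\mu$, its imaginary part is $-b\sinh\mu\sin\theta$. Therefore

$$
f(0,\theta)\le\log M+P(1+\cos2\theta),\qquad f(\mu,\theta)\le\log K+P(1-\cos2\theta).
$$

The harmonic function

$$
\Big(1-\frac\alpha\mu\Big)\log M+\frac\alpha\mu\log K+P\Big\{1+\frac{\sinh(\mu-2\alpha)}{\sinh\mu}\cos2\theta\Big\}
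$$

has these two upper bounds as its boundary values. By the maximum principle on the compact cylinder $0\le\alpha\le\mu$, it dominates $f$.

At $(\alpha,\theta)=(\mu-\epsilon,0)$ we have $f=\log|\varphi_G(0)|=0$. Thus, using the mean value theorem in the second step,

$$
0\le\frac\epsilon\mu\log M+\log K+P\Big\{1-\frac{\sinh(\mu-2\epsilon)}{\sinh\mu}\Big\}
\le\frac\epsilon\mu\log M+\log K+2\epsilon P\coth\mu .
$$

Since $\cosh\mu\le e^\epsilon\cosh(\mu-\epsilon)$, we have $2P\mu\coth\mu\le e^{2\epsilon}\Lambda_\nu t^2/2$. Rearranging proves the inequality. For $K=1$, let $\epsilon\to0$.

**Part (b).** Let $h_0,h_1,\dots$ be the orthonormal Hermite functions on $\mathbb R$. We use the following standard facts (see Thangavelu, 1993). The function $h_j$ is real and has the parity of $j$. Its unitary Fourier transform is $(-i)^jh_j$. It satisfies $\|h_j\|_\infty\le C$ and $\|h_j\|_1\le C(1+j)$. For complex $|z|<1$, Mehler's formula states that

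$$
\sum_{j\ge0}z^jh_j(y)h_j(y')=\frac1{\sqrt{\pi(1-z^2)}}\exp\Big\{\frac{4zyy'-(1+z^2)(y^2+y'^2)}{2(1-z^2)}\Big\}. \tag{A8}
$$

Put

$$
\ell=\sqrt{\nu\tanh\mu},\qquad\omega=\ell t,\qquad J=\lfloor(1-\epsilon/2)\omega^2/2\rfloor .
$$

*Step 1: the first $J$ Hermite functions are small beyond $\omega$.* Choose $\gamma>0$ so small that $\tanh\gamma>(1-\epsilon/2)\gamma$. Formula (A8) with $y'=y$ and $z=e^{-2\gamma}$ gives $h_j(y)^2\le C\exp(2\gamma j-y^2\tanh\gamma)$. Hence

$$
|h_j(y)|\le Ce^{-cy^2}\qquad(j<J,\ |y|\ge\omega). \tag{A9}
$$

*Step 2: a small correction removes $2J$ coefficients.* Consider $e_j^\pm(y)=e^{\pm i\omega y}h_j(y)$ for $j<J$. The functions with a common sign are orthonormal. By Plancherel's identity and (A9),

$$
|\langle e_j^+,e_{j'}^-\rangle|\le\int|h_j(y-\omega)h_{j'}(y+\omega)|\,dy\le Ce^{-c\omega^2},
$$

because at each $y$ one of the two arguments has absolute value at least $\omega$. Also, $|\int e_j^\pm|=\sqrt{2\pi}\,|h_j(\omega)|\le Ce^{-c\omega^2}$.

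For large $t$, the Gram matrix of these $2J$ functions is therefore within $1/2$ of the identity in operator norm. So there is a unique $q$ in their span with

$$
\int\{1-q(y)\}\,e^{\pm i\omega y}h_j(y)\,dy=0\qquad(j<J), \tag{A10}
$$

and it satisfies $\|q\|_\infty\le CJe^{-c\omega^2}\to0$. The span and the conditions (A10) are invariant under complex conjugation and under reflection. By uniqueness, $q$ is real and even.

Let $G$ have density proportional to $\{1-q(x/\ell)\}e^{-x^2/(2\nu)}$. Its ratio to the $N(0,\nu)$ density tends to one uniformly as $t\to\infty$.

*Step 3: bounding $M_G(t)$.* For real $r$, put $y'=r\ell\cosh\mu$, so that $y'^2\tanh\mu=\bar vr^2$. Substituting $x=\ell y$ shows that $\varphi_G(t+r)e^{-\bar vr^2/2}$ equals a bounded normalizing constant times

$$
\int\{1-q(y)\}\,e^{i\omega y}\exp\Big\{\frac{iyy'}{\cosh\mu}-\frac{\tanh\mu}2(y^2+y'^2)\Big\}\,dy .
$$

The last exponential is the one in (A8) with $z=ie^{-\mu}$. Expand it and integrate term by term. The terms with $j<J$ vanish by (A10). Taking the supremum over $r$ gives

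$$
M_G(t)\le C\sum_{j\ge J}(1+j)e^{-\mu j}\le C(1+J)e^{-\mu J}.
$$

Finally, $\mu J=(1-\epsilon/2)\Lambda_\nu t^2/2+O(1)$, which proves (b). ∎

### A4 Proofs of Theorem 3 and Corollary 1

**Row (i).** The function $\varphi_G$ is analytic in the upper half-plane, continuous up to the real line and bounded by one. The Poisson inequality for bounded analytic functions gives

$$
-E_GX\le\log\varphi_G(i)\le\frac1\pi\int\frac{\log|\varphi_G(u)|}{1+u^2}\,du .
$$

The integrand is nonpositive, so we may restrict the integral to $[t,t+t^{2/3}]$. For $t\ge1$, it follows that $\log|\varphi_G|\ge-Ct^{4/3}$ at some point of this interval. Hence $\log M_G(t)\ge-(C+\bar v/2)t^{4/3}$.

**Row (ii).** Since $yX\le\nu y^2/2+X^2/(2\nu)$, the class is contained in $\mathcal G(\nu,K_\nu)$ for every $\nu>0$, with $K_\nu$ finite. Apply Theorem 2(a) and note that $\Lambda_\nu\to0$ as $\nu\to0$.

**Row (iii).** The minimum over $r$ of $\nu(t+r)^2+\bar vr^2$ is $\nu\bar vt^2/(\nu+\bar v)$.

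**Rows (iv) and (v).** The class in (v) is contained in $\mathcal G(\nu,2)$. For both rows, Theorem 2(a) gives

$$
\inf_{\mathcal G}M_G(t)\ge\exp\{-\Lambda_\nu t^2/2-o(t^2)\}.
$$

Theorem 2(b) gives the reverse inequality for (v). For (iv), apply Theorem 2(b) with $\nu'=\nu/(1+\epsilon)$. The resulting distribution is symmetric, so Bernoulli's inequality gives

$$
Ee^{yX}=1+E(\cosh yX-1)\le1+(1+\epsilon)(e^{\nu'y^2/2}-1)\le e^{\nu y^2/2}.
$$

It therefore belongs to $\mathcal G(\nu,1)$. Let $\epsilon\to0$ and use the continuity of $\Lambda_\nu$ in $\nu$.

**Row (vi).** Choose $\alpha$ with $1/2<\alpha<\min(1,1/p)$. The space $S_\alpha^{1-\alpha}$ is nontrivial (Gelfand and Shilov, 1968, Chapter IV, Section 8). That is, there is a nonzero function $g$ with

$$
|g(x)|\le Ce^{-c'|x|^{1/\alpha}},\qquad|g^*(u)|\le Ce^{-c'|u|^{1/(1-\alpha)}}
$$

for some $C,c'>0$, where $g^*$ is its Fourier transform.

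Let $G$ have density proportional to $|g(Rx)|^2$. By dominated convergence, it belongs to the class for large $R$. Its characteristic function is a rescaled autocorrelation of $g^*$, so $|\varphi_G(u)|\le C\exp\{-c''|u|^{1/(1-\alpha)}\}$, and $1/(1-\alpha)>2$.

Treating the cases $|t+r|\ge\epsilon t$ and $|t+r|<\epsilon t$ separately gives $M_G(t)\le e^{-\bar v(1-\epsilon)^2t^2/2}$ for each $\epsilon\in(0,1)$ and all large $t$. The index is therefore $\bar v$. ∎

**Corollary 1.** The distribution of a difference-based estimator does not depend on $G$, and neither does the estimand. Its worst-case risk is thus the same for every source class. Apply Theorem 1 to the class in row (vi). ∎
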